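# A-priori stability guarantees for solution sets to uncertain variational inequalities with a moving affine hull

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven certificates for the whole solution set of an uncertain variational inequality have been derived under the hypothesis that the sampled constraints never change the affine hull of that set. We ask how the set responds to one more scenario when this hypothesis is dropped. We consider any continuous pseudomonotone mapping in $\mathbb R^n$ and $K$ random convex constraints. First, the hull stabilizes by itself: with confidence $1-\beta$, a new scenario changes it with probability at most $1.6\,(6n+\ln(1/\beta))/K$, and this order is optimal. Second, the total variation distances between the uniform distribution on the solution set and its leave-one-out versions always sum to at most $2n$, and this constant is attained. Third, a stable hull does not make the solution sets nested. The probability that a scenario creates new solutions is at most $6/(K+1)$ in dimension up to four, but from dimension five it can equal one for every $K$, even in a bilinear zero-sum game with a constant hull.

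## 1 Introduction

Optimality conditions, traffic equilibria and equilibria of games with shared constraints can all be written as variational inequalities (VIs) [2]. Given a convex set $\mathcal X\subseteq\mathbb R^n$ and $F:\mathcal X\to\mathbb R^n$, the problem VI$(\mathcal X,F)$ asks for $x^\star\in\mathcal X$ with

$$(y-x^\star)^\top F(x^\star)\ge 0\quad\text{for all } y\in\mathcal X .$$

When the constraints depend on a parameter known only through $K$ observations, or *scenarios*, one enforces all the observed constraints and obtains a random solution set.

Fabiani, Margellos and Goulart [1] proposed to certify this set as a whole. They assume that its affine hull coincides with that of the nominal solution set for every multisample [1, Standing Assumption 4], and they infer that the set can only shrink as data arrive [1, Lemma 4]. The hypothesis is strong: for a VI with a unique solution, it says that the data never move the solution.

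The hull is also informative in its own right. It records every affine identity shared by all solutions, such as an aggregate demand or a saturated capacity. It therefore lists the linear quantities that the model predicts without ambiguity. This suggests the following question.

> If nothing is assumed about the hull, how often does one more scenario change it, how far does the solution set move, and how often do new solutions appear?

### 1.1 Literature review and main contributions

The solution of a convex scenario program has expected violation probability at most $n/(K+1)$ [3] and a binomial tail [4]. Abstract decisions can be certified through the size of a subsample that reproduces them [5, 6]. For VIs, Paccagnan and Campi [7] give a-priori bounds under uniqueness and non-degeneracy, while [8] uses a tie-break rule for minimax problems.

Sets of decisions are certified a posteriori in [9] (the feasible region) and in [1, 11] (the solution set). The a-priori bounds of [10] concern a neighbourhood of one computed equilibrium. We know of no earlier a-priori bound on the motion of the solution set or of its hull. Bounds based on a subsample reproducing the set cannot provide one, since all $K$ scenarios may be needed (§5.2).

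Our contributions are as follows.

- We bound the probability that the hull changes, with high confidence and at the optimal order (Theorem 1). No uniqueness, non-degeneracy or constraint qualification is required.
- We prove a sharp deterministic inequality that accounts at once for changes of hull, lost solutions and new solutions (Theorem 2).
- We determine the dimensions in which the solution sets are nested with high probability (Theorem 3). The construction also shows that a constant hull does not imply nestedness, contrary to [1, Lemma 4].

Several ingredients have classical antecedents. The number $2n$ appears in Helly-type theorems for the dimension [12] and the volume [13–15] of an intersection. Those theorems select few sets, whereas we sum the effects of single deletions. Moreover, a solution set is not just an intersection of the sampled constraints. Lemma 3 extends an inequality of Böröczky and Henk [16], and prescribes cell volumes by convex minimization, as in [17]. Counting deletions and then invoking exchangeability is standard [3, 18]. Volume ratios are used as prediction errors in [20].

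### 1.2 Paper organization

The results are stated in §2. In §3 we study the deletion of one scenario and prove Theorem 2. Theorem 1 is proved in §4, and Theorem 3 in §5.

### 1.3 Notation

We write $\operatorname{aff}$, $\operatorname{conv}$ and $\operatorname{relint}$ for the affine hull, convex hull and relative interior. The cardinality of $S$ is $|S|$, and $\lambda^\pm=\max\{\pm\lambda,0\}$ entrywise. The symbol $\operatorname{vol}$ denotes Lebesgue measure on the affine subspace under consideration, and counting measure in dimension zero. For a nonempty compact convex set $\Omega$, $\mu_\Omega$ is the uniform probability measure on $\Omega$ within $\operatorname{aff}(\Omega)$. As in [1], all quantities are assumed measurable.

## 2 Problem statement and main results

### 2.1 Background on VIs

The mapping $F$ is *pseudomonotone* on $\mathcal X$ if, for all $x,y\in\mathcal X$,

$$(y-x)^\top F(x)\ge0\ \Longrightarrow\ (y-x)^\top F(y)\ge0 .$$

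Every monotone mapping has this property. We use Minty's classical description of the solution set.

**Lemma 1.** *Let $\mathcal Y\subseteq\mathcal X$ be nonempty compact convex sets, and let $F$ be continuous and pseudomonotone on $\mathcal X$. Define the compact convex set*
$$\mathcal M(\mathcal Y)=\{x\in\mathcal X\mid (z-x)^\top F(z)\ge0\ \text{ for all } z\in\mathcal Y\}.$$
*Then the solution set of* VI$(\mathcal Y,F)$ *is nonempty and equals $\mathcal M(\mathcal Y)\cap\mathcal Y$.*

*Proof.* Existence is [2, Cor. 2.2.5]. Solutions lie in $\mathcal M(\mathcal Y)$ by pseudomonotonicity. Conversely, given $x\in\mathcal M(\mathcal Y)\cap\mathcal Y$ and $y\in\mathcal Y$, take $z=x+t(y-x)$, divide by $t$ and let $t\downarrow0$. ∎

### 2.2 Uncertain VIs and scenario-based formulation

Let $(\Delta,\mathcal D,\mathbb P)$ be a probability space, and let each $\delta\in\Delta$ define a set $\mathcal X_\delta\subseteq\mathbb R^n$. Given an i.i.d. multisample $\delta_K=(\delta^{(1)},\dots,\delta^{(K)})$, put $\mathcal X_{\delta_K}=\mathcal X\cap\bigcap_{i\le K}\mathcal X_{\delta^{(i)}}$. Let $\Omega_{\delta_K}$ be the solution set of VI$(\mathcal X_{\delta_K},F)$. We keep only the two basic hypotheses of [1].

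**Standing Assumption 1.** The set $\mathcal X$ is compact and convex, each $\mathcal X_\delta$ is closed and convex, and $\mathcal X_{\delta_K}\neq\emptyset$ for every multisample.

**Standing Assumption 2.** The mapping $F$ is continuous and pseudomonotone on $\mathcal X$.

A change of hull differs from a constraint violation in two ways.

**Example 1.** (a) Let $\mathcal X=[-1,1]^2$ and $F(x)=(-x_2,x_1)$. The only solution is the origin. The constraint $x_2\ge0$ keeps this solution, yet it enlarges the solution set to $[0,1]\times\{0\}$.

(b) Let $\mathcal X=[-1,1]$ and $F=0$. Neither $x\le0$ nor $x\ge0$ changes the hull, but each does so once the other has been observed. Thus the current hull does not determine which scenarios will change it.

### 2.3 Stability certificates for solution sets to VIs

**Definition 1 (Hull Risk).** The hull risk of a multisample is
$$H(\delta_K)=\mathbb P\{\delta\in\Delta\mid \operatorname{aff}(\Omega_{\delta_K\cup\{\delta\}})\ne\operatorname{aff}(\Omega_{\delta_K})\}.$$

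**Theorem 1.** *The following hold for every distribution $\mathbb P$.*

*(i) $\mathbb E[H(\delta_K)]\le 2n/(K+1)$. Moreover, for $K'\ge K\ge2n$,*
$$\mathbb P^{K'}\{\operatorname{aff}(\Omega_{\delta_K})=\operatorname{aff}(\Omega_{\delta_{K+1}})=\dots=\operatorname{aff}(\Omega_{\delta_{K'}})\}\ \ge\ \binom K{2n}\Big/\binom{K'}{2n}.$$

*(ii) For all $K\ge1$ and $\beta\in(0,1)$,*
$$\mathbb P^K\Big\{H(\delta_K)>\frac e{e-1}\cdot\frac{6n+\ln(1/\beta)}K\Big\}\le\beta .$$

The next definition also measures changes that take place inside the hull.

**Definition 2 (Distance between Solution Sets).** For nonempty compact convex sets $\Omega,\Omega'$, let
$$D(\Omega,\Omega')=\begin{cases}1-\dfrac{\operatorname{vol}(\Omega\cap\Omega')}{\max\{\operatorname{vol}\Omega,\operatorname{vol}\Omega'\}}&\text{if }\operatorname{aff}(\Omega)=\operatorname{aff}(\Omega'),\\[2mm]1&\text{otherwise.}\end{cases}$$

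This is the total variation distance between $\mu_\Omega$ and $\mu_{\Omega'}$. Indeed, if the hulls differ, their intersection is null for one of the two measures, so the measures are mutually singular.

**Theorem 2.** *Every multisample satisfies*
$$\sum_{i=1}^K D\big(\Omega_{\delta_K},\Omega_{\delta_K\setminus\{\delta^{(i)}\}}\big)\le2n,\tag{1}$$
*and the constant is attained for every $n$. Consequently, $\mathbb E[D(\Omega_{\delta_K},\Omega_{\delta_{K+1}})]\le2n/(K+1)$.*

Finally, call $\delta^{(i)}$ *creative* if $\Omega_{\delta_K}\not\subseteq\Omega_{\delta_K\setminus\{\delta^{(i)}\}}$. Let $b_n$ be the supremum of the number of creative scenarios over all problems in $\mathbb R^n$ and all multisamples.

**Theorem 3.** *(i) $(b_1,b_2,b_3,b_4)=(1,2,4,6)$. Hence, for $n\le4$,*
$$\mathbb P^{K+1}\{\Omega_{\delta_{K+1}}=\Omega_{\delta_K}\cap\mathcal X_{\delta^{(K+1)}}\}\ge1-\frac{b_n}{K+1}.$$

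*(ii) For every $n\ge5$ there is a problem with $F$ affine and monotone, $\mathcal X$ a polytope and each $\mathcal X_\delta$ a halfspace, in which the hull never changes and almost surely*
$$\Omega_{\delta_0}\subsetneq\Omega_{\delta_1}\subsetneq\Omega_{\delta_2}\subsetneq\cdots .$$
*In particular, $b_n=\infty$.*

## 3 Deleting one scenario from an uncertain VI

Fix finitely many scenarios, indexed by $T$. For $S\subseteq T$, let $\mathcal X_S$ and $\Omega_S$ be the corresponding feasible and solution sets. Put $L_S=\operatorname{aff}(\Omega_S)$, $\mu_S=\mu_{\Omega_S}$ and $\mathcal M_S=\mathcal M(\mathcal X_S)$. We write $T-i$ for $T\setminus\{i\}$, and set $m=\dim L_T$. Since $\mathcal X_T\subseteq\mathcal X_S$, the definition of a VI and Lemma 1 give

$$\Omega_S\cap\mathcal X_T\subseteq\Omega_T,\qquad \Omega_S\subseteq\mathcal M_T,\qquad \Omega_T=\mathcal M_T\cap\mathcal X_T.\tag{2}$$

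We will charge $2(n-m)$ to the directions transversal to $L_T$, and $2m$ to the directions within it.

### 3.1 Directions transversal to the affine hull

**Lemma 2.** *For $x\in\operatorname{relint}(\Omega_T)$, let*
$$A=\{i\in T\mid x\notin\Omega_{T-i}\},\qquad B=\{i\in T\setminus A\mid\Omega_{T-i}\not\subseteq L_T\}.$$
*Then $2|A|+|B|\le2(n-m)$.*

*Proof.* For a convex set $\mathcal Y\supseteq\Omega_T$, define the convex cone $C(\mathcal Y)=\{t(y-x)\mid t\ge0,\ y\in\mathcal Y\}$. This operation commutes with finite intersections. Each such cone contains the subspace $L_T-x=C(\Omega_T)$, so we may work in the quotient $E=\mathbb R^n/(L_T-x)$, of dimension $n-m$.

The functional $\varphi(u)=u^\top F(x)$ is nonnegative on $C(\mathcal X_T)$. It therefore vanishes on $L_T-x$ and is defined on $E$. Taking $z=x$ in the definition of $\mathcal M_T$ shows that $\varphi\le0$ on $C(\mathcal M_T)$. By (2), $C(\mathcal M_T)\cap C(\mathcal X_T)=\{0\}$ in $E$.

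For each $i\in A\cup B$ we choose a vector $u_i\in C(\mathcal X_{T-i})$ that is nonzero in $E$:

- if $i\in A$, we choose it with $\varphi(u_i)<0$;
- if $i\in B$, we take $u_i=y-x$ with $y\in\Omega_{T-i}\setminus L_T$, so that $u_i\in C(\mathcal M_T)$ by (2), and $\varphi(u_i)\le0$.

Let $\mathcal N$ be the space of all $\lambda\in\mathbb R^{A\cup B}$ with $\sum_i\lambda_iu_i=0$ in $E$. For $\lambda\in\mathcal N$, put
$$w=\sum_i\lambda_i^+u_i=\sum_i\lambda_i^-u_i .$$
Each $j\in T$ is absent from one of these two sums, and every term of that sum lies in $C(\mathcal X_{\{j\}})$. Hence $w\in C(\mathcal X_T)$ and $\varphi(w)\ge0$. This forces $\lambda_i=0$ for all $i\in A$. Then $w\in C(\mathcal M_T)$, and so $w=0$. We conclude that $\mathcal N$ is supported on $B$ and is closed under $\lambda\mapsto\lambda^+$.

The space $\mathcal N$ is spanned by its nonzero vectors of minimal support, and two such vectors with the same support are proportional. Each has entries of one sign, since otherwise $\lambda^+$ would have smaller nonempty support. Each has at least two nonzero entries, since $u_i\ne0$.

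If $\lambda,\lambda'\ge0$ are two such vectors, then $\min\{\lambda,\lambda'\}=\lambda-(\lambda-\lambda')^+\in\mathcal N$. Their supports are therefore equal or disjoint. Thus $\dim\mathcal N\le|B|/2$, and
$$n-m\ge|A|+|B|-\dim\mathcal N\ge|A|+|B|/2.\qquad∎$$

### 3.2 Directions within the affine hull

Let $P\subseteq Q$ be full-dimensional polytopes in $\mathbb R^m$, $m\ge1$, with the centroid of $P$ at the origin. Each facet $f$ of $P$ has a unit outer normal $a_f$, a distance $h_f>0$ from the origin and an $(m-1)$-dimensional volume $\alpha_f$. Decomposing $P$ into pyramids gives

$$\sum_f h_f\alpha_f=m\operatorname{vol}P.\tag{3}$$

Call $f$ *free for $Q$* if $Q\not\subseteq\{x\mid a_f^\top x\le h_f\}$.

**Lemma 3.** *The free facets satisfy*
$$\sum_{f\text{ free}}h_f\alpha_f\ \ge\ \frac12\operatorname{vol}P\,\Big(1-\frac{\operatorname{vol}P}{\operatorname{vol}Q}\Big).$$

*Proof.* Assume $Q\ne P$, and let $f$ range over the free facets. For positive numbers $\psi_f$, define the convex function
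$$\Psi(x)=\max_f\frac{a_f^\top x-h_f}{\psi_f},\qquad\text{so that } P=\{x\in Q\mid\Psi(x)\le0\}.$$
Let $Q_f$ be the convex subset of $Q$ on which the maximum is attained by $f$. These sets overlap only in null sets. Put
$$g_f(t)=\psi_f\operatorname{vol}_{m-1}\{x\in Q_f\mid\Psi(x)=t\}.$$
This is the density of the image under $\Psi$ of Lebesgue measure on $Q_f$. It is bounded and compactly supported, and it is log-concave by the Brunn–Minkowski inequality. The section at $t=0$ is the facet $f$, so $g_f(0)=\psi_f\alpha_f$.

*Step 1: choice of $\psi$.* Write $\psi_f=e^{\theta_f}$ and consider
$$\mathcal E(\theta)=\int_{Q\setminus P}\ln\Psi(x)\,dx+\sum_f\alpha_fe^{\theta_f}.$$
The integral is finite by the properties of the $g_f$. Its integrand is Lipschitz in $\theta$, uniformly in $x$, and the maximizing facet is unique for almost every $x$. Hence $\mathcal E$ is continuous, and dominated convergence gives
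$$\partial\mathcal E/\partial\theta_f=-\operatorname{vol}(Q_f\setminus P)+\psi_f\alpha_f .$$

To see that $\mathcal E$ is coercive, let $\theta_{\min}=\theta_{f_0}$ and $\theta_{\max}$ be the extreme entries of $\theta$. On the cap $\{x\in Q\mid a_{f_0}^\top x>h_{f_0}\}$ we use $\ln\Psi\ge\ln(a_{f_0}^\top x-h_{f_0})-\theta_{\min}$. On the rest of $Q\setminus P$ we use $\ln\Psi\ge\ln\max_f(a_f^\top x-h_f)-\theta_{\max}$. Every cap has positive volume, so there are constants $c_0\in\mathbb R$ and $c_1>0$ with
$$\mathcal E(\theta)\ge c_0+c_1\theta_{\min}^--\operatorname{vol}(Q\setminus P)\,\theta_{\max}^++e^{\theta_{\max}}\min_f\alpha_f .$$
Thus $\mathcal E$ has a minimizer. At this minimizer,

$$\int_0^\infty g_f(t)\,dt=g_f(0)\ \text{ for all } f,\qquad\text{and hence}\qquad\sum_f\psi_f\alpha_f=\operatorname{vol}(Q\setminus P).\tag{4}$$

*Step 2: the mean of $\Psi$ on $P$.* We claim that $g_f(t)\le g_f(0)e^{-t}$ for $t<0$. Otherwise $g_f(t_0)=g_f(0)e^{-\kappa t_0}$ for some $t_0<0$ and $\kappa>1$. Log-concavity would then give $g_f(t)\le g_f(0)e^{-\kappa t}$ for all $t>0$, contradicting (4).

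Let $q=\operatorname{vol}P/\operatorname{vol}Q$ and $r=(1-q)/q$, and let $y$ be uniform on $P$. By the claim and (4), the nonnegative random variable $-\Psi(y)$ has density at most $re^s$ at $s$. With $s^\star=-\ln(1-q)\ge q+q^2/2$, we obtain
$$\mathbb E[-\Psi(y)]\ge\int_0^{s^\star}\big(1-r(e^s-1)\big)\,ds=\frac{s^\star}q-1\ge\frac q2 .$$

*Step 3: conclusion.* Since $\mathbb E[y]=0$, Jensen's inequality gives $\Psi(0)\le-q/2$. This says that $h_f\ge q\psi_f/2$ for every free facet. Multiplying by $\alpha_f$, summing and using (4),
$$\sum_f h_f\alpha_f\ge\frac q2\operatorname{vol}(Q\setminus P)=\frac{1-q}2\operatorname{vol}P.\qquad∎$$

**Remark 1.** Take $Q=P+[0,t]u$ with $u\neq0$, and let $t\to\infty$. Lemma 3 then says that the facets with $a_f^\top u>0$ carry at least a fraction $1/(2m)$ of the sum (3). This limiting case is the hemisphere bound of [16, Prop. 4.1] for polytopes.

**Lemma 4.** *Let $Y_0,\dots,Y_N\subset\mathbb R^m$ be compact convex sets whose intersection $P$ has positive volume, and put $Q_i=\bigcap_{j\ne i}Y_j$. Then*
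$$\sum_{i=1}^N\Big(1-\frac{\operatorname{vol}P}{\operatorname{vol}Q_i}\Big)\le2m .$$

*Proof.* The case $m=0$ is trivial. Each $Y_j$ is the intersection of a decreasing sequence of polytopes, along which all the volumes involved converge. We may thus assume that the $Y_j$ are polytopes, and translate the centroid of $P$ to the origin.

The halfspace defining any facet of $P$ contains some $Y_j$, and hence contains $Q_i$ for every $i\neq j$. Each facet is therefore free for at most one $Q_i$. Sum Lemma 3 over $i$ and use (3). ∎

### 3.3 Proof of Theorem 2 and discussion

We prove a pointwise form of (1), which will be needed again in §4.

**Proposition 1.** *There are functions $p_i:\mathbb R^n\to[0,1]$, $i\in T$, such that*
$$\mu_{T-i}\ge(1-p_i)\mu_T\ \text{ as measures},\qquad\sum_{i\in T}p_i\le2n\quad\mu_T\text{-almost everywhere}.$$

*Proof.* Apply Lemma 4 inside $L_T$, with $Y_0=\mathcal M_T\cap L_T$ and $Y_i=\mathcal X_{\{i\}}\cap L_T$. By (2), $P=\Omega_T$ and $Q_i=\mathcal M_T\cap\mathcal X_{T-i}\cap L_T$. The numbers $\pi_i=1-\operatorname{vol}\Omega_T/\operatorname{vol}Q_i$ thus sum to at most $2m$.

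Let $G_i=\Omega_T\cap\Omega_{T-i}$ if $\Omega_{T-i}\subseteq L_T$, and $G_i=\emptyset$ otherwise. Set $p_i=\pi_i$ on $G_i$ and $p_i=1$ elsewhere.

If $\mu_T(G_i)=0$, the first claim is trivial. Otherwise $\Omega_{T-i}$ is $m$-dimensional, and it is contained in $Q_i$ by (2). The density of $\mu_{T-i}$ on $G_i$ is then at least $1/\operatorname{vol}Q_i=(1-\pi_i)/\operatorname{vol}\Omega_T$, as required.

By Lemma 2, a point $x\in\operatorname{relint}(\Omega_T)$ lies outside $G_i$ for at most $2(n-m)$ indices. Hence $\sum_ip_i(x)\le2(n-m)+2m$. ∎

*Proof of Theorem 2.* Proposition 1 gives $D(\Omega_T,\Omega_{T-i})\le\int p_i\,d\mu_T$, and summing yields (1). With $K+1$ i.i.d. scenarios, all terms of the sum have the same expectation, which gives the last claim.

For sharpness, take $F=0$, $\mathcal X=[-1,1]^n$ and the $2n$ constraints $\pm x_j\le0$. Every deletion changes the hull, so equality holds in (1). ∎

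The constant cannot be lowered by assuming a fixed hull. With the constraints $\pm x_j\le\eta$, $0<\eta<1$, the sum in (1) equals $2n(1-\eta)/(1+\eta)$.

## 4 The scenario approach to the affine hull

By Example 1, the hull is not a decision that a scenario simply accepts or rejects. We will construct three random points such that a change of hull forces the new scenario to exclude one of them.

### 4.1 Scenario approach for randomized decisions

Let $\mathcal Z$ be a measurable space with subsets $\mathcal Z_\delta$, and put $V(z)=\mathbb P\{\delta\mid z\notin\mathcal Z_\delta\}$. Suppose that each finite family $T$ of scenarios, regardless of its order, determines a probability measure $\nu_T$ concentrated on $\bigcap_{i\in T}\mathcal Z_{\delta^{(i)}}$. For a positive integer $d$, call this rule *$d$-stable* if for every $T$ there are $p_i:\mathcal Z\to[0,1]$ with
$$\nu_{T-i}\ge(1-p_i)\nu_T,\qquad\sum_{i\in T}p_i\le d\quad\nu_T\text{-almost everywhere}.$$

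Tail bounds of the following kind are known for deterministic compression schemes; see [6, 19].

**Lemma 5.** *For a $d$-stable rule and $\varepsilon\in(0,1)$,*
$$q_K:=\mathbb E\big[\nu_{\delta_K}\{z\mid V(z)>\varepsilon\}\big]\le\exp\big(d-(1-e^{-1})\varepsilon K\big).$$

*Proof.* We may assume $K\ge d$. Let $U=\{V>\varepsilon\}$ and $|T|=k$. Since $\nu_T$ is concentrated on each $\mathcal Z_{\delta^{(i)}}$,
$$\sum_{i\in T}\nu_{T-i}(U\cap\mathcal Z_{\delta^{(i)}})\ge\sum_{i\in T}\int_U(1-p_i)\,d\nu_T\ge(k-d)\,\nu_T(U).$$
The scenario $\delta^{(i)}$ is independent of $\nu_{T-i}$. Taking expectations therefore gives $k(1-\varepsilon)q_{k-1}\ge(k-d)q_k$. By iteration,
$$\binom kd q_K\le\binom Kd(1-\varepsilon)^{K-k},\qquad 0\le k\le K,$$
where the left side is zero for $k<d$.

Now average over a binomial $k$ with parameters $K$ and $\rho$. Since $\mathbb E\binom kd=\rho^d\binom Kd$, we get $q_K\le\rho^{-d}(1-(1-\rho)\varepsilon)^K$. Take $\rho=1/e$. ∎

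### 4.2 New solutions as constraint violations

The next lemma shows that a scenario which creates solutions destroys all solutions of an auxiliary VI. We write $T+\delta$ for the family enlarged by $\delta$.

**Lemma 6.** *Let $\ell$ be an affine function vanishing on $L_T$, and let $\gamma>0$. Suppose that some $y\in\Omega_{T+\delta}$ has $\ell(y)>\gamma$. Then $\mathcal Y=\mathcal X_T\cap\{\ell\ge\gamma\}$ is nonempty, and no solution of* VI$(\mathcal Y,F)$ *belongs to $\mathcal X_\delta$.*

*Proof.* Clearly $y\in\mathcal Y$. Let $x$ solve VI$(\mathcal Y,F)$. Since $\ell(x)>0$, we have $x\notin\Omega_T$, so $(z-x)^\top F(x)<0$ for some $z\in\mathcal X_T$. For small $t>0$ the point $(1-t)y+tz$ lies in $\mathcal Y$. Testing the VI at this point gives $(y-x)^\top F(x)>0$.

If $x\in\mathcal X_\delta$, then $x\in\mathcal X_{T+\delta}$ and so $(x-y)^\top F(y)\ge0$. Pseudomonotonicity gives $(x-y)^\top F(x)\ge0$, a contradiction. ∎

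### 4.3 Proof of Theorem 1 and discussion

*Proof of (i).* By (1), at most $2n$ single deletions change the hull of any given family. The bound on $\mathbb E[H]$ follows by exchangeability.

For the second claim, put the $K'$ scenarios in uniformly random order, which preserves their law, and reveal the order backwards. Given the scenarios in positions after $j$, the one in position $j$ is uniform among the remaining $j$. Its deletion preserves the hull with conditional probability at least $1-2n/j$. Multiply these bounds over $j=K+1,\dots,K'$.

*Proof of (ii).* Let $\varepsilon$ be the threshold in the statement. We may assume $\varepsilon<1$. Fix $\xi\in\mathbb R^n$ and $\gamma>0$. For an affine subspace $L$ with orthogonal projection $\Pi_L$, put $\ell_L(x)=\xi^\top(x-\Pi_Lx)$.

Let $\mu_T^{L,\pm}$ be the uniform measure on the solution set of VI$(\mathcal X_T\cap\{\pm\ell_L\ge\gamma\},F)$. If that feasible set is empty, let it be the point mass at a dummy symbol $*$. Define
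$$\nu_T=\operatorname{Dirac}(L_T)\otimes\mu_T\otimes\mu_T^{L_T,+}\otimes\mu_T^{L_T,-}.$$
This is a measure on tuples $z=(L,x^0,x^+,x^-)$. Let $\mathcal Z_\delta$ consist of the tuples whose three points lie in $\mathcal X_\delta\cup\{*\}$. Then $\nu_T$ is concentrated on $\bigcap_{i\in T}\mathcal Z_{\delta^{(i)}}$.

*The rule is $6n$-stable.* Fix $T$ and put $L=L_T$. Proposition 1 provides functions $p_i^0$ for $\mu_T$. When an auxiliary problem is feasible, Proposition 1 applied with $\mathcal X\cap\{\pm\ell_L\ge\gamma\}$ in place of $\mathcal X$ provides functions $p_i^\pm$ for it.

When an auxiliary problem is infeasible, put $p_i^\pm=1$ if deleting $i$ makes it feasible, and $p_i^\pm=0$ otherwise. By Helly's theorem, at most $n+1\le2n$ indices receive the value $1$.

If $L_{T-i}=L$, multiplying the three inequalities gives
$$\nu_{T-i}\ge\big(1-p_i^0(x^0)\big)\big(1-p_i^+(x^+)\big)\big(1-p_i^-(x^-)\big)\,\nu_T .$$
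If $L_{T-i}\ne L$, then $\mu_{T-i}$ and $\mu_T$ are mutually singular. In that case $p_i^0=1$ almost everywhere, and the same inequality holds trivially. The product is at least $1-p_i^0-p_i^+-p_i^-$, which proves $6n$-stability.

*The rule detects changes of hull.* Let $W_{\xi,\gamma}(T)$ be the set of $\delta$ such that either $L_{T+\delta}\subsetneq L_T$, or $|\ell_{L_T}(y)|>\gamma$ for some $y\in\Omega_{T+\delta}$.

In the first case, $\Omega_T\cap\mathcal X_\delta\subseteq\Omega_{T+\delta}$ is $\mu_T$-null, so $x^0\notin\mathcal X_\delta$ almost surely. In the second case, Lemma 6 shows that $x^+$ or $x^-$ is almost surely a genuine point outside $\mathcal X_\delta$. Thus $\nu_T(\mathcal Z_\delta)=0$ for all $\delta\in W_{\xi,\gamma}(T)$.

By Fubini's theorem, $V(z)\ge\mathbb P(W_{\xi,\gamma}(T))$ for $\nu_T$-almost every $z$. Lemma 5 with $d=6n$ now gives

$$\mathbb P^K\{\mathbb P(W_{\xi,\gamma}(\delta_K))>\varepsilon\}\le\beta.\tag{5}$$

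*Removing $\gamma$ and $\xi$.* As $\gamma\downarrow0$, the sets $W_{\xi,\gamma}$ increase to a set $W_\xi$, for which (5) still holds. Every scenario in $W_\xi$ changes the hull.

Let $\xi$ be an independent standard Gaussian vector. For fixed $T$ and $y\notin L_T$, we have $\ell_{L_T}(y)\ne0$ almost surely. Hence every scenario that changes the hull belongs to $W_\xi(T)$ for almost every $\xi$. By Fubini's theorem, $\mathbb P(W_\xi(\delta_K))=H(\delta_K)$ for almost every pair $(\xi,\delta_K)$. Integrating the bound over $\xi$ completes the proof. ∎

The next example shows that the order of both terms in Theorem 1(ii) is optimal.

**Example 2.** Let $\mathcal X=[0,1]^n$ and $F=-\mathbf 1$. Let $\delta=(j,u)$ be uniform on $\{1,\dots,n\}\times[0,1]$, with $\mathcal X_\delta=\{x\mid x_j\le u\}$. The unique solution $x^\star$ is the upper corner of the feasible box, and $H=\frac1n\sum_jx_j^\star$. Therefore
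$$\mathbb E[H]=\int_0^1\Big(1-\frac tn\Big)^Kdt=\frac{n}{K+1}\Big(1-\big(1-\tfrac1n\big)^{K+1}\Big),\qquad\mathbb P^K\{H>\varepsilon\}\ge(1-\varepsilon)^K .$$
Consider any threshold $(a+b\ln(1/\beta))/K$, with $a,b\ge0$, that is valid for all $K$ and $\beta$. Letting $K\to\infty$ in the two formulas forces $a+b\ge n$ and $b\ge1$.

In this example the hull changes infinitely often, almost surely. The hypothesis of [1] thus need not become true after any finite number of observations.

## 5 Creation of solutions and robust games

### 5.1 The case of dimension at most four

*Proof of Theorem 3(i).* Let $I$ be the set of creative indices in $T$. Since $\Omega_{T-i}$ is closed, for each $i\in I$ it misses a point of $\operatorname{relint}(\Omega_T)$. We distinguish three cases.

If $m=0$, Lemma 2 gives $|I|\le n$.

If $m=1$, then $\Omega_T$ is a segment. For $i\in I$, the closed convex set $\Omega_{T-i}$ misses a neighbourhood of one of its endpoints. Apply Lemma 2 at two relative interior points, one sufficiently close to each endpoint. This gives $|I|\le2(n-1)$.

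If $m\ge2$, the space $E$ in the proof of Lemma 2 has dimension at most two. The cones $C(\cdot)$ do not depend on the choice of $x\in\operatorname{relint}(\Omega_T)$, because they contain $L_T-x$. For $i\in I$, some such $x$ solves the VI for $T$ but not for $T-i$. Hence there is $u_i\in C(\mathcal X_{T-i})\setminus C(\mathcal X_{\{i\}})$.

No $u_i$ is a nonnegative combination of the others in $E$, since the others lie in $C(\mathcal X_{\{i\}})$. In particular $u_i\neq0$, so $I=\emptyset$ when $m=n$. Among five distinct rays in a plane, some three consecutive ones span an angle of at most $4\pi/5$, and the middle one lies in the cone of its neighbours. Hence $|I|\le4$ in the remaining cases, where $n\in\{3,4\}$.

Altogether, $b_n\le\max\{n,2n-2\}$ for $n\le4$.

Example 2 gives $b_1\ge1$. For $n\ge2$, write $x=(t,v)\in\mathbb R\times\mathbb R^{n-1}$. Take $\mathcal X=[-1,1]^n$, the monotone mapping $F(t,v)=(-\mathbf 1^\top v,\ t\mathbf 1)$ and the $2n-2$ constraints $\sigma v_j\le0$, $\sigma=\pm1$. The solution set is $[-1,1]\times\{0\}$. After deleting $\sigma v_j\le0$, the point $(-\sigma,0)$ is no longer a solution, as the feasible direction $(0,\sigma e_j)$ shows. All $2n-2$ constraints are therefore creative.

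The probability bound follows from exchangeability and the first inclusion in (2). ∎

### 5.2 Case study: a zero-sum game with a growing set of equilibria

*Proof of Theorem 3(ii).* Player 1 chooses $u\in[-3,3]^2$ and pays $u^\top v-w$ to player 2. Player 2 chooses $(v,w)\in\mathbb R^2\times\mathbb R$, subject to $\|v\|_1\le w\le1$ and to the uncertain constraint $\delta^\top v\le w$. The parameter $\delta$ is uniform on the circle of radius $2$ centred at the origin. The Nash equilibria are the solutions of the VI in $\mathbb R^5$ with
$$F(u,v,w)=(v,\,-u,\,1).$$
The linear part of $F$ is skew-symmetric, so $F$ is monotone.

Let $R_K=\operatorname{conv}\big([-1,1]^2\cup\{\delta^{(1)},\dots,\delta^{(K)}\}\big)$, and let $h_K(v)=\max_{r\in R_K}r^\top v$ be its support function. The sampled constraints of player 2 read $h_K(v)\le w\le1$. A feasible point $(u,v,w)$ solves the VI if and only if
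$$v^\top u'-u^\top v'+w'-w\ge0\quad\text{for all feasible }(u',v',w').$$
Testing at the origin gives $w\le0$, and hence $w=0$ and $v=0$. The condition then becomes $u^\top v'\le w'$ whenever $h_K(v')\le w'\le1$. By homogeneity, this means $u^\top v'\le h_K(v')$ for all $v'$, that is, $u\in R_K$. Therefore
$$\Omega_{\delta_K}=R_K\times\{0\}\times\{0\}.$$

The hull is $\mathbb R^2\times\{0\}\times\{0\}$ for every multisample. The set $R_K$ meets the circle only at the observed points, so $\delta^{(K+1)}\notin R_K$ almost surely. The solution sets thus grow strictly.

For $n>5$, append coordinates ranging over $[0,1]$ on which $F$ does not depend and in which it has zero components. ∎

Every scenario in this game is needed to reproduce the set of equilibria, so certificates based on support subsamples are vacuous. Theorem 2 still applies.

**Remark 2.** The game satisfies all the standing assumptions of [1], and its feasible sets have nonempty interior. It contradicts the inclusion $\Omega_{\delta_{K+1}}\subseteq\Omega_{\delta_K}$ asserted in [1, Lemma 4]. The reduction to the full-dimensional case in that proof discards the feasible directions transversal to the hull, which are the ones that act here. The bound on $\mathbb P\{\delta\mid\Omega_{\delta_K}\not\subseteq\mathcal X_\delta\}$ obtained in the proof of [1, Th. 1] does not use this inclusion and is unaffected.

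## 6 Concluding remarks

For pseudomonotone VIs, stability of the affine hull need not be postulated. It holds with high probability once the number of scenarios is large compared with the dimension, and the whole solution set stabilizes in total variation at the same rate. Exact nestedness admits a vanishing distribution-free bound only in dimension at most four.

Two points remain open. The constant $2n$ is sharp in (1), but for i.i.d. scenarios we only know that the best constant in Theorem 1(i) lies between $n$ and $2n$. Also, the distance $D$ is controlled in expectation, and we have not proved an exponential confidence bound for it.
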